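# Sharp Travel-Time Limits for Large Dilute Unicycle Fleets with Disjoint Feedback Motion Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that share a workspace can avoid collisions by keeping their feedback motion predictions disjoint. A faster robot reserves more room, so prediction limits the speed of the fleet. In this paper, we determine this limit for $n$ unicycles of radius $\rho$ in a planar Lipschitz workspace of size $\Lambda$, when $\Lambda\ll n\ll\Lambda^2$ and the stopping distance at speed $v$ is $\beta v^p$ with $1\le p\le2$. A mild speed cap is assumed for $p=1$, and none for $p>1$. For well-spaced starts and goals with limiting distributions, we find the leading term of the minimum travel time, including its constant, for interchangeable robots and, when $p=1$, for labelled robots. The lower bound holds for every prediction that contains a stopping trajectory. It is attained by centrally scheduled governors using the ice-cream motion cone. In these cases the bounded motion cone is slower by the factor $2^{1/p}$, and the Lyapunov ball by an unbounded factor. For labelled robots with $p>1$, our bounds differ by a factor $\sqrt2$. With acceleration bounded by $a$, the fastest transfer between two depots takes $(2+o(1))\sqrt{n\rho\mathcal R/a}$, where $\mathcal R$ is the electrical resistance of the workspace between them.

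## I. Introduction

Large robot fleets are commonly kept safe by reserving space. Each robot claims a region in which it can come to rest, and no other robot may claim any part of it. Feedback motion prediction supplies such regions in closed form. For the kinematic unicycle, İşleyen, van de Wouw, and Arslan [1] constructed conic predictions that are smaller than the Lyapunov ball. Their single-robot simulations suggest that the ice-cream motion cone is nearly as fast as exact prediction, and they propose multi-robot navigation as a direction for further work.

In this paper, we ask how fast a large fleet can move under the best possible prediction, and how much is lost by using a simple one. We show that a continuum transport problem governs the travel time of a dilute fleet. For interchangeable robots, and for labelled robots under the controller of [1], the ice-cream cone loses nothing to leading order.

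### A. Motivation and Relevant Literature

Direction-dependent predictions have been designed for linear systems [2] and for several unicycle controllers [1], [3]. These works prove safety and convergence, and support their speed advantage by simulation. In this paper, we quantify that advantage for fleets and compare it with a lower bound over all controllers and predictions that obey a given stopping law.

The closest earlier result is due to Sharma, Savchenko, Frazzoli, and Voulgaris [4]. They prove that transferring $n$ vehicles between random points takes time $\Theta(\sqrt n)$ when each vehicle carries an exclusion disk that grows with its speed. Spieser, Dimarogonas, and Frazzoli [5] obtain logarithmic time under a less conservative conflict rule for cooperating agents. Demaine et al. [6] obtain constant-factor makespan guarantees for separated disks of bounded speed, without obstacles or stopping reservations. In this paper, we keep exclusive reservations, allow obstacles, and obtain exact constants. Our lower bound localizes the area-counting idea of [4], and our rearrangement lemma is an analogue of the constant-stretch theorem of [6].

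Throughput among obstacles has been studied through continuous maximum flows [7], disjoint thick paths [8], and, recently, a fixed corridor-and-headway protocol in random forests [9]. In our setting, the room a robot occupies depends on a speed that is itself optimized. We borrow path measures from congested transport [10], temporally repeated flows from Ford and Fulkerson [11], and moving observers from traffic theory [12]. The main new step is to realize a continuum flow by actual unicycles with asymptotically no loss.

### B. Contributions and Organization of the Paper

Section II defines the model and the dilute regime. Section III gives a continuum lower bound and a motion-cone construction that follows continuum flows. Section IV contains the main results. Theorem 1 identifies the travel time between well-spaced configurations, with a gap of $\sqrt2$ only for labelled robots with $p>1$. Theorem 2 solves the transfer between two depots in closed form. Section V compares the predictions of [1] and gives an example. We conclude in Section VI. Proofs are in the Appendix.

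## II. Fleet Dynamics, Control, & Prediction

### A. Unicycle Fleet Model

Let $W\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary and area $|W|$. Its holes are obstacles. We consider $n$ disk-shaped robots of radius $\rho$ in the dilated workspace $\Lambda W$. All robot parameters are fixed, and $\Lambda=\Lambda_n$ satisfies
$$
n/\Lambda\to\infty,\qquad n/\Lambda^2\to0. \tag{1}
$$
Thus there are many more robots than parallel lanes, but the robot bodies cover a vanishing fraction of the workspace.

Write $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. Each robot obeys $\dot x=ve$, $\dot\theta=\omega$, and tracks its own governor position $y$ by
$$
v=\Big(\tfrac1\beta\max\{0,\,e\cdot(y-x)\}\Big)^{1/p},\qquad
\omega=\kappa_\omega\operatorname{atan2}\big(e^\perp\!\cdot(y-x),\,e\cdot(y-x)\big), \tag{2}
$$
with $\omega=0$ if $y=x$. Here $\beta,\kappa_\omega>0$ and $1\le p\le2$. The case $p=1$, $\beta=1/\kappa_v$ is the controller of [1]. The case $p=2$, $\beta=1/(2a)$ gives straight-line braking at constant deceleration $a$.

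### B. Feedback Motion Prediction

Let $B(y,d)$ denote a closed disk, and put $d=|e^\perp\cdot(y-x)|$. The Lyapunov ball is $M_{\rm B}=B(y,|y-x|)$. When $e\cdot(y-x)\ge0$, the bounded, ice-cream, and truncated cones of [1] are
$$
\begin{aligned}
M_{\rm BC}&=M_{\rm B}\cap\{x+\alpha(z-x):\alpha\ge0,\ z\in B(y,d)\},\\
M_{\rm IC}&=\operatorname{conv}\big(\{x\}\cup B(y,d)\big),\\
M_{\rm TC}&=\operatorname{conv}\{x,\,y,\,x+(e\cdot(y-x))e\}\cup B(y,d).
\end{aligned}
$$
Otherwise all three equal $M_{\rm B}$. The exact prediction $M_{\rm FS}$ is the closure of the trajectory obtained by freezing $y$. This trajectory converges to $y$ and lies in each of the other four sets. As noted in [1], the argument applies to any forward controller with the same distance and alignment properties, which includes (2).

### C. Safe Fleet Motion

A *safe motion* consists of absolutely continuous paths $x_i(t)$ and sets $M_i(t)$ such that, for almost every $t$:

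- **(S1)** $M_i$ contains a curve from $x_i$ to a point at distance at least $\beta|\dot x_i|^p$ from $x_i$.
- **(S2)** The open $\rho$-neighbourhoods of the sets $M_i$ are pairwise disjoint and lie in $\Lambda W$.
- **(S3)** If $p=1$, then $\beta|\dot x_i|\le H_n$, where $H_n$ is a fixed sequence with $\Lambda^2/n\ll H_n\ll\Lambda$.

No dynamics, convexity, or continuity of the sets is assumed. All five predictions above satisfy (S1) under (2). So does any set containing a stopping trajectory of any vehicle with $|\ddot x|\le a$, taking $p=2$ and $\beta=1/(2a)$.

For $X\in\{\rm B,BC,IC,TC,FS\}$, an *$X$-motion* is a safe motion generated by (2), with piecewise continuous governors and with each $M_i$ given by $M_X$. It begins and ends with $y_i=x_i$. Initial headings are arbitrary and final headings are free. For a given task, $T_X$ is the infimum of the durations of $X$-motions, and $T_{\rm any}\le T_X$ is the infimum over all safe motions.

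### D. Normalized Units

The natural time scale is
$$
T_*=\big(2\beta\rho\,n\,\Lambda^{p-2}\big)^{1/p}. \tag{3}
$$
In Section III and the Appendix, we divide lengths by $\Lambda$ and times by $T_*$. The workspace becomes $W$, the radius becomes $r=\rho/\Lambda$, and the stopping distance at speed $w$ becomes $\ell w^p$, where $\ell=\Lambda/(2\rho n)$. With $g=n^{-1/2}$,
$$
2r\ell=g^2=1/n,\qquad r\ll g\ll\ell\ll1. \tag{4}
$$
A sequence of $n$-point configurations is *well spaced* if it lies in a fixed compact subset of $W$ and is $\sigma g$-separated for a fixed $\sigma>0$.

## III. Continuum Traffic and Safe Fleet Navigation

### A. Continuum Lower Bound

A *plan* of duration $T$ is a probability distribution on absolutely continuous paths $\gamma:[0,T]\to\overline W$. It has *load at most $c$* if
$$
\mathbb E\int_0^T f(t,\gamma(t))\,|\dot\gamma(t)|^p\,dt\le c\int_0^T\!\!\int_W f\,dx\,dt \tag{5}
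$$
for all continuous $f\ge0$. Informally, density times speed to the power $p$ never exceeds $c$. Slowing a plan by a factor $\lambda$ divides its load by $\lambda^p$.

Let $D(\pi)$ be the infimum of the durations of plans with load at most one and $(\gamma(0),\gamma(T))\sim\pi$. Let $D(\mu,\nu)$ be the infimum of $D(\pi)$ over all $\pi$ with marginals $\mu,\nu$. Taking $f=1$ shows that the mean displacement is at most $D|W|^{1/p}$, so $D>0$ whenever some mass must move.

**Lemma 1** *(Interior Plans).* If the marginals of $\pi$ have compact support in $W$, then $D(\pi)$ is unchanged by allowing only plans confined to compact subsets of $W$. If they also have bounded densities, then $D(\pi)<\infty$.

*Proof.* See Appendix A.

**Proposition 1** *(Universal Lower Bound).* Suppose that, along a sequence $n\to\infty$, there are safe motions of duration at most $T$ whose empirical distributions of start–end pairs converge weakly to $\pi$. Then $D(\pi)\le T$.

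*Proof.* See Appendix B.

### B. Motion Primitives

Our constructions use waiting, with $y=x$, and two other governor actions.

A *turn* keeps $y=x\pm(r/4)e^\perp$. The robot rotates in place, and its cone stays within $r/2$ of $x$. Any heading is reached in time at most $2/(\kappa_\omega T_*)=O(\ell)$.

A *hop* of length $d$ with cruise speed $w>0$ moves the robot straight ahead. For $p=1$, its speed is $w$. For $p>1$, its speed after distance $s$ is
$$
\min\{w,\ (s/\ell)^{1/p},\ ((d-s)/\ell)^{1/p}\}.
$$
Speed $u$ is produced by $y=x+\ell u^pe$, and we set $y=x$ on arrival. The cone is then the segment $[x,y]$, of length at most $\ell w^p$. The duration is at most $d/w+C\ell w^{p-1}$, where $C$ depends only on $p$. For $p=2$, the physical acceleration is at most $a=1/(2\beta)$.

A *round* assigns displacements $\Delta_i$ with $|\Delta_i|\le\ell$ such that the segments $[x_i,x_i+2\Delta_i]$ are at least $3r$ apart. Each robot turns and then hops by $\Delta_i$, with $\ell w^p=|\Delta_i|$. Its cone stays within $r/2$ of its segment. Hence a round is free of conflicts for any relative timing of the robots, and each robot needs time at most $C_0\ell$, for a constant $C_0$.

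**Lemma 2** *(Labelled Rearrangement).* For each $\sigma\in(0,1]$ there is $C_\sigma$ such that the following holds for large $n$. If $(z_i)$ and $(z_i')$ are $\sigma g$-separated, $d\ge\ell$, and $|z_i-z_i'|\le d$ for all $i$, then at most $C_\sigma d/\ell$ rounds in the plane take every $z_i$ to $z_i'$.

*Proof.* See Appendix C.

These rounds take time $O_\sigma(d)$, and each cone stays within $O_\sigma(d)$ of its robot's start.

### C. Following Continuum Flows

A *stream* is a pair $(\mu,v)$ of bounded Lipschitz functions on $[0,T]\times\mathbb R^2$, where the density $\mu\ge0$ vanishes outside a compact subset of $W$ and is transported by the flow of the vector field $v$. It is *rigid* if $v$ depends only on time. Put
$$
\chi_1=1,\qquad \chi_p=\sqrt2\quad(1<p\le2).
$$

**Proposition 2** *(Stream Following).* Let $(\mu_k,v_k)$, $1\le k\le m$, be streams with masses $\bar\mu_k>0$, and let $L=\sup\sum_k\mu_k|v_k|^p$. Suppose that either

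1. $m=1$ and $L<1$, or
2. all streams are rigid and $L<\chi_p^{-p}$.

Let $n_k\ge0$ be integers with $\sum_kn_k=n$ and $n_k\le(\bar\mu_k+o(1))n$. Then there are curves $X_1,\dots,X_n$, of which $n_k$ are integral curves of $v_k$ starting in $\operatorname{supp}\mu_k(0,\cdot)$, and an IC-motion of duration $T+o(1)$ from $X_i(0)+o(1)$ to $X_i(T)+o(1)$, uniformly in $i$.

Both end configurations are $\sigma g$-separated, where $\sigma=\frac12(1+\bar M)^{-1/2}$ and $\bar M$ bounds $\sum_k\mu_k$ at times $0$ and $T$. If $n_k/n\to\bar\mu_k$, the initial points of stream $k$, each with mass $1/n$, converge weakly to $\mu_k(0,\cdot)$.

*Proof.* See Appendix D.

The robots travel in small platoons whose cones fill adjacent lanes. They stop and regroup periodically. Lemma 2 makes regrouping cheap enough to take an arbitrarily small fraction of the time.

**Lemma 3** *(Small Mean Displacement).* If $(z_i)$ and $(z_i')$ are well spaced and $\frac1n\sum_i|z_i-z_i'|\to0$, then an IC-motion of duration $o(1)$ takes every $z_i$ to $z_i'$.

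*Proof.* See Appendix E.

## IV. Optimal Fleet Travel Time

We now return to physical units. Assumption (1) remains in force.

### A. Prescribed Starts and Goals

**Theorem 1** *(Asymptotic Travel Time).* Let the starts be $\Lambda z_i$ and the goals $\Lambda z_i'$, where $(z_i)$ and $(z_i')$ are well spaced.

(a) Suppose any robot may take any goal, and the empirical distributions of $(z_i)$ and $(z_i')$ converge weakly to $\mu$ and $\nu$. Then
$$
\lim\frac{T_{\rm any}}{T_*}=\lim\frac{T_{\rm IC}}{T_*}=D(\mu,\nu)<\infty.
$$

(b) Suppose robot $i$ must take goal $i$, and the empirical distribution of the pairs $(z_i,z_i')$ converges weakly to $\pi$. Then
$$
D(\pi)\le\liminf\frac{T_{\rm any}}{T_*}\le\limsup\frac{T_{\rm IC}}{T_*}\le\chi_pD(\pi)<\infty.
$$
In particular, both ratios converge to $D(\pi)$ when $p=1$.

*Proof.* See Appendix F.

### B. Transfer Between Two Depots

Let $\mathcal A,\mathcal B$ be Lipschitz domains whose closures are disjoint subsets of $W$. The *depot task* is to move all robots from $\Lambda\mathcal A$ to $\Lambda\mathcal B$, with free choice of positions inside each depot. Define the $p$-capacity
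$$
\operatorname{Cap}_p=\inf\Big\{\int_W|\nabla u|^p: u\in C^\infty(\mathbb R^2),\ u\le0\text{ on }\mathcal A,\ u\ge1\text{ on }\mathcal B\Big\}.
$$
It is finite, and it is positive by the Poincaré inequality. The value $\operatorname{Cap}_1$ is the infimum of the lengths of cuts separating the depots in $W$. The value $\mathcal R=1/\operatorname{Cap}_2$ is their extremal distance [13], that is, the resistance between them when $W$ is a sheet of unit conductivity.

**Theorem 2** *(Depot Transfer Time).* For the depot task,
$$
T_{\rm any}\sim T_{\rm IC}\sim c_p\operatorname{Cap}_p^{-1/p}\,T_*,\qquad c_p=\frac{p}{(p-1)^{1-1/p}},\quad c_1=1.
$$
In particular,
$$
T_{\rm IC}\sim\frac{2\rho n}{\kappa_v\Lambda\operatorname{Cap}_1}\quad(p=1),\qquad\qquad
T_{\rm IC}\sim2\sqrt{\frac{n\rho\mathcal R}{a}}\quad(p=2).
$$

*Proof.* See Appendix G.

For $p=2$, the time scale $T_*=\sqrt{n\rho/a}$ does not depend on the size of the workspace. This is a special case of a stronger invariance.

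**Proposition 3** *(Conformal Invariance).* Let $p=2$, and let $\Phi:W\to W'$ be a conformal bijection between bounded Lipschitz domains. If the marginals of $\pi$ have compact support in $W$, then $D(\pi)$ in $W$ equals $D((\Phi\times\Phi)_\#\pi)$ in $W'$.

*Proof.* See Appendix H.

## V. The Role of Motion Prediction

### A. Comparison of Prediction Methods

**Proposition 4** *(Cost of Conservatism).*

(a) Theorems 1 and 2 hold with TC or FS in place of IC.

(b) Their conclusions for $T_{\rm IC}$ hold for $T_{\rm BC}$ with $T_*$ replaced by $2^{1/p}T_*$.

(c) A B-motion with mean robot displacement $\Lambda\bar d$ has duration at least
$$
\bar d\,\Big(\frac{\pi\Lambda^2}{4\rho^2n|W|}\Big)^{1/(2p)}T_* .
$$

(d) Suppose the governors are absolutely continuous and satisfy $|\dot y_i|\le\kappa_g\min_{j\ne i}\operatorname{dist}(M_i,M_j)$. For any of the five predictions, a motion with mean displacement $\Lambda\bar d$ has duration at least $\bar d\sqrt n/(3\kappa_g\operatorname{diam}W)$.

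*Proof.* See Appendix I.

Under the controller of [1], every task in Theorem 1 with $D>0$ therefore satisfies
$$
T_{\rm any}\sim T_{\rm FS}\sim T_{\rm TC}\sim T_{\rm IC}\sim\tfrac12T_{\rm BC}\ll T_{\rm B}.
$$
This ordering agrees with the one observed for a single robot in [1]. Balls need time at least of order $\sqrt n$, as in [4], whereas cones need order $n/\Lambda=o(\sqrt n)$.

Part (d) shows that the governor matters as well. The clearance-limited governor of [1], with the other robots' predictions treated as obstacles, remains subject to a $\sqrt n$ bound even with exact prediction.

### B. Dispersal from a Circular Depot

Let $W$ be a disk, $\mathcal A$ a concentric disk of radius $R_1$, and $\mathcal B$ a concentric ring of inner radius $R_2>R_1$. Then $\operatorname{Cap}_1=2\pi R_1$ and $\mathcal R=\log(R_2/R_1)/(2\pi)$. The optimal times are asymptotic to
$$
\frac{\rho n}{\pi\kappa_v\Lambda R_1}\quad(p=1),\qquad\qquad
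\sqrt{\frac{2\rho n\log(R_2/R_1)}{\pi a}}\quad(p=2).
$$
With proportional control only the narrowest cut matters. With bounded acceleration, every doubling of the radius adds the same amount to the squared travel time.

## VI. Conclusions

In this paper, we determine the asymptotic travel time of large dilute fleets with disjoint feedback motion predictions. The ice-cream cone attains the optimal constant for interchangeable robots, and for labelled robots under proportional control. For labelled robots with $p>1$, we prove optimality only within $\sqrt2$, and the exact constant remains open.

The results concern reservations that carry no timing information, as in [1]. Our schedules are centralized, use speeds that grow with $\Lambda^2/n$, and allow governor jumps. For $p=1$, such a jump stops the kinematic robot instantly. We give no convergence rate. Whether a decentralized reactive governor can attain the same constants is a natural next question.

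## Appendix: Proofs

We use the normalized units of Section II-D and take $n$ sufficiently large.

### A. Proof of Lemma 1

For a bounded Lipschitz domain $U$, there is a smooth vector field $\xi$ such that $\Psi_s=\mathrm{id}+s\xi$ maps $\overline U$ into $U$ for all small $s>0$ [14]. After multiplication by a cutoff, $\xi$ is supported in any prescribed neighbourhood of $\partial U$.

Take $U=W$, with $\xi=0$ on the supports of the marginals. Applying $\Psi_s$ to a plan preserves its endpoints and confines it to a compact subset of $W$. By a change of variables, its load grows by a factor at most $1+O(s)$. Slowing down by $1+O(s)$ proves the first claim.

For finiteness, fix a disk $U$ with $\overline U\subset W$. Cut the supports into finitely many pieces, each small enough to be translated into $U$ along a smooth path within $W$. Given $(Z,Z')\sim\pi$, carry $Z$ into $U$ with its piece, move straight to an independent uniform point of $U$, move straight to the translate of $Z'$, and undo that translation.

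Speeds are bounded. Position densities are bounded uniformly in time, since a convex combination of two independent planar points with densities at most $C$ has density at most $4C$. The load is therefore finite, and slowing down makes it at most one. ∎

### B. Proof of Proposition 1

Extend the paths to $[0,T]$ by waiting. Fix a time at which (S1)–(S3) hold, and choose numbers $0\le u_i\le|\dot x_i|^p$. Follow the curve in (S1) until it first reaches distance $\ell u_i$ from $x_i$. Every line that meets the chord of this arc orthogonally also meets the arc. Hence the $r$-neighbourhood of the arc has area at least $2r\ell u_i=u_i/n$.

These neighbourhoods are disjoint subsets of $W$, and the $i$th lies within $\ell u_i+r$ of $x_i$. For continuous $f\ge0$ with modulus of continuity $\omega_f$, we obtain
$$
\frac1n\sum_if(t,x_i)u_i\le\int_Wf(t,x)\,dx+|W|\,\omega_f\big(r+\ell\max_iu_i\big). \tag{6}
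$$
This is also trivially true during the added waiting. In particular, $\frac1n\sum_i|\dot x_i|^p\le|W|$.

*Case $p>1$.* This bound makes the empirical distributions of the paths tight in $C([0,T];\overline W)$. Take a weak limit, whose endpoint law is $\pi$.

Let $\phi_N(s)=s^p$ for $s\le N$, continued along its tangent for $s>N$. Since $\ell|\dot x_i|^p\le\operatorname{diam}W$,
$$
\ell\phi_N(|\dot x_i|)\le pN^{p-1}\ell^{1-1/p}(\operatorname{diam}W)^{1/p}\to0 .
$$
So the error in (6) tends to zero for $u_i=\phi_N(|\dot x_i|)$. The functional
$$
\gamma\mapsto\int_0^T\big(f(t,\gamma)\phi_N(|\dot\gamma|)+\varepsilon|\dot\gamma|^p\big)dt,
$$
set to $+\infty$ outside $W^{1,p}$, is lower semicontinuous under uniform convergence. Its expectation in the limit is thus at most $\iint f+\varepsilon T|W|$. Letting $\varepsilon\to0$ and $N\to\infty$ gives (5) with $c=1$.

*Case $p=1$.* By (S3), the error in (6) tends to zero for $u_i=|\dot x_i|$. Reparametrize the paths at constant speed on $[0,1]$. Their mean length is bounded, so tightness and lower semicontinuity of weighted length [10, Lemmas 2.6–2.8] give a distribution of Lipschitz curves with endpoint law $\pi$ and
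$$
\mathbb E\int_\gamma f\,ds\le T\int_Wf\,dx\qquad\text{for continuous }f=f(x)\ge0. \tag{7}
$$
Let each curve be traversed in time $\varepsilon$, beginning at an independent uniform time in $[0,T]$, with waiting before and after. For this plan of duration $T+\varepsilon$, the left side of (5) is at most $\mathbb E\int_\gamma\bar f\,ds$, where $\bar f(x)=T^{-1}\int_0^{T+\varepsilon}f(t,x)\,dt$. By (7), the load is at most one. Thus (7) implies $D(\pi)\le T$. ∎

### C. Proof of Lemma 2

Put $h=3r$ and $N=\lfloor\sigma g/(30h)\rfloor$, so $N\to\infty$. Let $G$ be the slightly rotated square lattice generated by
$$
\xi_1=h(N,1),\qquad\xi_2=h(-1,N).
$$
Its mesh is $u=h\sqrt{N^2+1}\le\sigma g/25$. Distinct horizontal lines through lattice points are at least $h$ apart. Distinct lattice points on the same horizontal line are at least
$$
P=h(N^2+1)\sim\sigma^2\ell/1350
$$
apart. The same statements hold for vertical lines.

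*Short moves.* Two injective placements in $G$, with all displacements at most $P/5$, are joined by two rounds. First move every robot horizontally to the vertical line through its target. The doubled segments lie within $2P/5$ of the starts, so they are at least $h$ apart. Then move vertically. These doubled segments lie within $P/5$ of the targets, so they too are at least $h$ apart.

*Entering and leaving the lattice.* Each point is within $\sqrt2u$ of the sublattice $2G$. By $\sigma g$-separation, one round takes the $z_i$ to their nearest points of $2G$, which are distinct. Likewise, one round takes the points of $2G$ nearest to the $z_i'$ to the $z_i'$.

*Long moves.* Identify $2G$ with $\mathbb Z^2$. Each required displacement has sup norm at most $R=\lceil d/u\rceil$. Consider the four tilings by boxes of $2R\times2R$ points with offsets in $\{0,R\}^2$. For each robot, at least one tiling has its start and target in the same box. Divide the robots into four classes accordingly.

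Every permutation of a $k\times k$ grid can be performed in $3k$ steps, each consisting of disjoint swaps of neighbours [15]. Apply this to each class in each of its boxes, filling empty points with dummy robots. Shift the four classes to the four cosets of $2G$ in $G$, so that different classes never share a point. Including the two shifts, we obtain $6R+2$ steps between injective placements in $G$, each moving every robot by at most $2u$.

Keep every $\lfloor P/(10u)\rfloor$th placement and the last one, and join them by short moves. This takes $O(Ru/P+1)=O_\sigma(d/\ell)$ rounds. ∎

### D. Proof of Proposition 2

*Step 1: Splitting the velocities.* Write $v_k=\sum_{j=1}^Jv_{kj}$ as follows.

- For a single stream, take $J=1$.
- For rigid streams with $p=1$, take $J=m$, $v_{kk}=v_k$, and $v_{kj}=0$ for $k\ne j$.
- For rigid streams with $p>1$, take the horizontal and vertical components, so $J=2$.

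In the rigid cases, the vectors $v_{1j},\dots,v_{mj}$ are parallel to a common direction $e_j(t)$. In all cases,
$$
\sup_{t,x}\sum_j\Big(\sum_k\mu_k|v_{kj}|^p\Big)^{1/p}<1.
$$
In the third case this follows from concavity and $|v_{k1}|^p+|v_{k2}|^p\le2^{1-p/2}|v_k|^p$, which bound the sum by $\sqrt2L^{1/p}$.

Define
$$
\lambda_j=\Big(\sum_k(\mu_k+\varepsilon)(|v_{kj}|+\varepsilon)^p\Big)^{1/p},\quad
w_{kj}=\frac{|v_{kj}|+\varepsilon}{\lambda_j},\quad
\alpha_{kj}=(\mu_k+\varepsilon)w_{kj}^p,
$$
with $\varepsilon>0$ so small that $\sum_j\lambda_j\le1-\varepsilon$. These functions are Lipschitz and lie between positive constants, and $\sum_k\alpha_{kj}=1$. They will be time shares, cruise speeds, and lane shares.

We use squares of side $b=K\ell$ and time steps $\tau\in[K'\ell,2K'\ell]$ dividing $T$. The constant $K$ is fixed in Step 3 and $K'$ in Step 4, both before $n\to\infty$.

*Step 2: Choosing the curves.* Put $h=\sqrt{g\ell}$. Choose $n_k$ initial points in $\operatorname{supp}\mu_k(0,\cdot)$, with at most $\lceil(n_k/\bar\mu_k)\int_S\mu_k(0,x)dx\rceil$ in each square $S$ of an $h$-grid. Let the $X_i$ be their integral curves.

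Let $Q$ be any square of side $b$, with centre $c_Q$. The flows are uniformly bi-Lipschitz. Hence the images at time $t$ of only $O(b^2/h^2)$ grid squares meet $Q$, and these images lie within $O(h)$ of $Q$. Since $h/b\to0$ and $nh^2\to\infty$, uniformly in $t$ and $Q$,
$$
\#\{i\text{ in stream }k:X_i(t)\in Q\}\le nb^2\big(\mu_k(t,c_Q)+o(1)\big). \tag{8}
$$
Any weak limit of the initial empirical measure of stream $k$ is at most $\mu_k(0,\cdot)$. If $n_k/n\to\bar\mu_k$, the masses agree, so equality holds.

By (8), at times $0$ and $T$ we can assign the robots distinct points of $\sigma g\mathbb Z^2$, each in the same half-open square of a $b$-grid as its point $X_i$. These are the two end configurations.

*Step 3: Platoons.* A time step starting at $t$ consists of $J$ passes. For robot $i$ in stream $k$, put
$$
X_i^j=X_i(t)+\tau\sum_{j'\le j}v_{kj'}(t,X_i(t)).
$$
Then $X_i^J=X_i(t+\tau)+O(\ell^2)$. The bound (8) also holds for the points $X_i^{j-1}$. Indeed, either $j=1$, or each stream has only been translated by $O(\ell)$.

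We maintain the following invariant: before pass $j$, robot $i$ rests within $2b$ of $X_i^{j-1}$, and these resting positions are $\sigma_1g$-separated, where $\sigma_1=\min\{\sigma,\frac12\inf w_{kj}^p\}$.

For pass $j$, tile the plane by squares of side $b$, aligned with $e_j(t)$ in the rigid cases. Assign robot $i$ to the square $Q$ containing $X_i^{j-1}$, and evaluate all coefficients at $(t,c_Q)$. Cut $Q$ into bands parallel to $e_j(t)$, of widths $\alpha_{1j}b,\dots,\alpha_{mj}b$, in the same order in every square. For a single stream, the only band is $Q$.

In band $k$, let $e$ be the direction of $v_{kj}$, chosen arbitrarily if $v_{kj}=0$. Put $w=w_{kj}$ and $s=\ell w^p+2r$. Consider the lattice generated by
$$
se\qquad\text{and}\qquad ge+2re^\perp .
$$
Its *sites* are the lattice points in the band at distance at least $(2+w^p)\ell$ from the band's boundary. A fundamental cell has diameter $O(\ell)$ and area $2rs=(w^p+o(1))/n$. The number of sites is therefore at least
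$$
\frac{\alpha_{kj}b^2-O(b\ell)}{2rs}=nb^2\big(\mu_k+\varepsilon-O(1/K)-o(1)\big),
$$
where the constant in $O(1/K)$ is independent of $K$ and $K'$. Fix $K$ so that this term is below $\varepsilon/2$. By (8), each robot of stream $k$ assigned to $Q$ can have its own site.

The sites are $\sigma_1g$-separated. To see this, consider a nonzero lattice vector $i_1se+i_2(ge+2re^\perp)$. If $i_2=0$, its length is at least $s\ge g$. If $0<|i_2|g\le s/2$, its $e$-component has magnitude at least $g$. Otherwise its $e^\perp$-component has magnitude at least $rs/g\ge w^pg/2$. Sites in different bands are more than $\ell$ apart.

Each robot is within $4b$ of its site. By Lemma 2, all robots reach their sites in $N_0$ rounds, with $N_0$ independent of $K'$ and $n$. They then turn to their directions $e$. Finally, the robots of each band hop in unison by $\tau v_{kj}$, with cruise speed $w_{kj}$. Each ends within $\sqrt2b+O(\ell^2)$ of $X_i^j$, which restores the distance part of the invariant, also at the end of the time step.

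*Step 4: Timetable.* Define a timetable for each location $x$, starting at time $t$. Pass $j$ receives $N_0+1$ slots of length $(C_0+1)\ell$ for the rounds and the turn, followed by one slot of length $\tau\lambda_j(t,x)+C_1\ell$ for the hop. In pass $j$, a robot assigned to $Q$ uses the timetable of $c_Q$ and starts each action at the beginning of its slot.

Since $\tau|v_{kj}|/w_{kj}\le\tau\lambda_j$, we can choose $C_1$, independent of $K'$, so that every action ends at least $\ell$ before its slot does. The total length of a timetable is at most
$$
(1-\varepsilon)\tau+J\big((N_0+1)(C_0+1)+C_1\big)\ell .
$$
Fix $K'$ so large that this is at most $\tau$.

During the time step, the cone of robot $i$ stays within $O(\ell)$ of $X_i(t)$. It therefore stays away from $\partial W$, and only robots at distance $O(\ell)$ can conflict. Timetables at locations $O(\ell)$ apart differ by $O(\ell^2)$, which is less than the idle time $\ell$. Thus a robot can change timetable between passes, and two nearby robots both finish one action before either begins the next. In particular, all rounds and turns are safe.

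*Step 5: Safety of the hops.* Within a band, distinct lanes are at least $2r$ apart. In one lane, the cones are segments of length at most $\ell w^p$ whose starting points are at least $s=\ell w^p+2r$ apart. So there is no conflict within a band. Moreover, the $r$-neighbourhoods of these cones stay at least $\ell$ inside the band, translated by its current displacement.

Consider two bands of the same stream in squares $O(\ell)$ apart. Measured in units of $\ell$ for both length and time, a hop's displacement is a fixed continuous function of elapsed time, total displacement vector, and cruise speed. The relevant parameters range over a compact set and differ by $O(\ell)$ between the two bands. Their actual displacements therefore differ by $o(\ell)$ at all times. Since the bands initially have disjoint interiors, the margin $\ell$ excludes a conflict.

Bands of different streams occur only in the rigid cases, where all motion in the pass is parallel to $e_j(t)$. If their squares lie in different rows, their projections onto $e_j^\perp$ have disjoint interiors. If the squares lie in the same row and are $O(\ell)$ apart, the projections overlap by at most $O(\ell^2)$, because the $\alpha_{kj}$ are Lipschitz. The margin again excludes a conflict.

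Robots from different bands end at least $\ell$ apart, and distances within a band are unchanged. This restores the separation part of the invariant. After $T/\tau$ steps, Lemma 2 takes the robots to the end configuration of Step 2 in time $O(\ell)$. All speeds are bounded independently of $n$, so (S3) holds. ∎

### E. Proof of Lemma 3

Let both sequences be $\sigma g$-separated and lie in a compact set $\mathcal K\subset W$. For small $\delta>0$, cut $\mathcal K$ into pieces by a $\delta$-grid, and choose a point $c_k$ in each nonempty piece. A piece contains at most $C\delta^2n$ starts, where $C$ depends only on $\sigma$. Let $\eta_\delta$ be a standard smooth probability kernel supported in $B(0,\delta)$.

On the time interval $[0,\delta]$, take one stationary stream of density $C\delta^2\eta_\delta(x-c_k)$ for each piece. For each ordered pair of pieces, add a rigid stream of density $\varepsilon\eta_\delta(x-\gamma_{kl}(t))$, where $\gamma_{kl}$ is a smooth path from $c_k$ to $c_l$ staying more than $\delta$ from $\partial W$. For $\varepsilon$ small in terms of $\delta$, we have $L<1/2$, and the total density is bounded in terms of $\sigma$ alone.

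Assign each robot with $|z_i-z_i'|\le\delta$ to the stationary stream of its start piece. Assign each of the remaining $o(n)$ robots to the stream joining its start and goal pieces. Proposition 2 gives a motion of duration $\delta+o(1)$ between configurations within $O(\delta)$ of $(z_i)$ and $(z_i')$. Their separation constant depends only on $\sigma$.

Lemma 2 corrects both ends in time $O_\sigma(\delta)$, and stays inside $W$ when $\delta$ is small. Letting $\delta\to0$ proves the claim. ∎

### F. Proof of Theorem 1

Weak limits of well-spaced configurations have bounded densities and compact support in $W$, so Lemma 1 gives finiteness. The lower bounds follow from Proposition 1. In (a), first pass to a subsequence along which the start–end distributions converge.

For the upper bounds, take $T>D(\mu,\nu)$ in (a), and $T>\chi_pD(\pi)$ in (b). By Lemma 1 and slowing down, there is a plan of duration $T$ with the required endpoints, confined to a compact subset of $W$, whose load $c$ satisfies $c<1$ in (a) and $c<\chi_p^{-p}$ in (b). Extend its paths to all times by waiting. We approximate this plan by streams, with a small parameter $\delta$.

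*Interchangeable robots.* Let $\eta$ be a smooth space-time probability kernel supported in a ball of radius $\delta$. On $[-\delta,T+\delta]$, define
$$
\mu_\delta(t,x)=\mathbb E\!\int\eta(t-s,x-\gamma(s))\,ds,\qquad
F_\delta(t,x)=\mathbb E\!\int\eta(t-s,x-\gamma(s))\,\dot\gamma(s)\,ds.
$$
Then $\partial_t\mu_\delta+\operatorname{div}F_\delta=0$. Hölder's inequality and (5) give $|F_\delta|^p\le c\mu_\delta^{p-1}$.

Fix a smooth probability density $\zeta$ with compact support in $W$, positive on a neighbourhood of a compact set containing the paths. Put
$$
\tilde\mu=(1-\delta)\mu_\delta+\delta\zeta,\qquad \tilde v=(1-\delta)F_\delta/\tilde\mu,
$$
with $\tilde v=0$ outside the support of $F_\delta$. This is a smooth stream with $\tilde\mu|\tilde v|^p\le c$. Its end densities are bounded uniformly in $\delta$ and converge weakly to $\mu$ and $\nu$.

*Labelled robots.* Condition the plan on a compact set of paths of probability at least $1-\delta$. Partition this set into finitely many parts of uniform diameter at most $\alpha$, with conditional probabilities $\bar\mu_k>0$. Let $\gamma_k$ be the mean path of part $k$, convolved in time with a smooth probability kernel $\psi$ supported in $[-\alpha,\alpha]$. By equicontinuity, there is $\alpha'\to0$ as $\alpha\to0$ such that $|\gamma_k(t)-\gamma(s)|\le\alpha'$ whenever $\gamma$ is in part $k$ and $|t-s|\le\alpha$.

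On $[-\alpha,T+\alpha]$, take the rigid streams $\mu_k=\bar\mu_k\eta_\delta(x-\gamma_k(t))$, $v_k=\dot\gamma_k(t)$. Put $\eta^+(x)=\max_{|z|\le\alpha'}\eta_\delta(x+z)$, and choose $\alpha\le\delta$ so small that $\int\eta^+\le1+\delta$. Jensen's inequality and (5) give
$$
\sum_k\mu_k|v_k|^p\le\frac1{1-\delta}\,\mathbb E\!\int\psi(t-s)\,\eta^+(x-\gamma(s))\,|\dot\gamma(s)|^p\,ds\le c\,\frac{1+\delta}{1-\delta},
$$
where the expectation is over the original plan. This is below $\chi_p^{-p}$ for small $\delta$. The total initial density is at most $(1-\delta)^{-1}\mathbb E\,\eta^+(x-\gamma(0))$, which is bounded uniformly in $\delta$. The same holds for the final density. The joint endpoint law of the streams converges weakly to $\pi$.

*Conclusion.* Apply Proposition 2 with $n_k/n\to\bar\mu_k$, and let $\delta=\delta_n\to0$ sufficiently slowly. We obtain IC-motions of duration $T+o(1)$ between configurations $(\hat z_i)$ and $(\hat z_i')$. These are well spaced, because the supports and end densities are controlled uniformly in $\delta$. Their empirical distributions converge to $\mu$ and $\nu$ in (a), and jointly to $\pi$ in (b).

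On a compact set, weak convergence is equivalent to convergence in the 1-Wasserstein distance. Between two empirical measures with $n$ atoms, that distance is attained by a permutation. We can therefore relabel so that
$$
\frac1n\sum_i\big(|z_i-\hat z_i|+|z_i'-\hat z_i'|\big)\to0,
$$
matching the two ends separately in (a) and matching pairs in (b). Lemma 3 corrects both ends in time $o(1)$. ∎

### G. Proof of Theorem 2

Put $I=\operatorname{Cap}_p^{-1/p}$.

*Lower bound.* By Proposition 1 and compactness, it suffices to show that a plan of load at most one from $\overline{\mathcal A}$ to $\overline{\mathcal B}$ has duration $T\ge c_pI$.

Let $u$ be admissible for $\operatorname{Cap}_p$. Put $S=T+2\varepsilon$ and $\zeta(t,x)=u(x)-(t+\varepsilon)/S$. Along each path, $\zeta$ starts at or below $-\varepsilon/S$ and ends at or above $\varepsilon/S$. Thus every path overtakes the moving level set $\zeta=0$. For a continuous probability density $\psi$ supported in $(-\varepsilon/S,\varepsilon/S)$,
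$$
1=\int_0^T\psi(\zeta)\Big(\nabla u\cdot\dot\gamma-\frac1S\Big)dt\le\frac{S^{p-1}}{c_p^p}\int_0^T\psi(\zeta)\,|\nabla u|^p|\dot\gamma|^p\,dt .
$$
Here we used $z-1/S\le S^{p-1}z^p/c_p^p$ for $z\ge0$, which follows by maximizing $(z-1/S)/z^p$.

Take expectations, apply (5), and use $\int\psi(\zeta(t,x))\,dt\le S$. This gives $c_p^p\le S^p\int_W|\nabla u|^p$. Optimizing over $u$ and letting $\varepsilon\to0$ yields $T\ge c_pI$.

*An optimal static flow.* Every smooth $u$ satisfies
$$
\min_{\overline{\mathcal B}}u-\max_{\overline{\mathcal A}}u\le I\|\nabla u\|_{L^p(W)} .
$$
The left side is superlinear and the right side is sublinear. By the Hahn–Banach theorem, a linear functional $\mathcal L$ lies between them.

Let $q$ be the exponent conjugate to $p$. The upper bound on $\mathcal L$ gives $\mathcal L(u)=\int_WF\cdot\nabla u$ with $\|F\|_q\le I$. The lower bound, applied to $-u$, gives $\mathcal L(u)\le\max_{\overline{\mathcal B}}u-\min_{\overline{\mathcal A}}u$. Extending $\mathcal L$ to $C(\overline{\mathcal A})\times C(\overline{\mathcal B})$ under this bound shows that $\mathcal L(u)=\int u\,d\nu-\int u\,d\mu$, for probability measures $\mu$ on $\overline{\mathcal A}$ and $\nu$ on $\overline{\mathcal B}$.

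We use Smirnov's decomposition theorem [16], in the following form [17, Section 4.2]. If $F$ is a compactly supported integrable field, $\mu,\nu$ are compactly supported probability measures, and $\operatorname{div}F=\mu-\nu$, then there is a distribution $\mathbb Q$ of Lipschitz curves from $\mu$ to $\nu$ such that
$$
\mathbb E_{\mathbb Q}\int_\gamma f\,ds\le\int f|F|\,dx\qquad\text{for all Borel }f\ge0. \tag{9}
$$
Apply this with $F$ extended by zero outside $W$. Almost every curve then stays in $\overline W$.

*Scheduling the flow.* For $p=1$, (9) implies (7) with $T=I$. Appendix B then gives plans of load at most one with durations approaching $I$.

For $p>1$, put $\hat F=|F|+\varepsilon$ and $\hat I=\|\hat F\|_{L^q(W)}$. For a release rate $\vartheta>0$, traverse each curve at speed $V(x)=(\vartheta\hat F(x))^{1-q}$. By (9), the transit time $t(\gamma)=\int_\gamma ds/V$ has mean at most $\vartheta^{q-1}\hat I^q$. Set
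$$
T=\vartheta^{-1}+\vartheta^{q-1}\hat I^q .
$$
Release $\gamma$ at times $t_0\in[0,T-t(\gamma)]$ according to the measure $\vartheta\,d\mathbb Q\,dt_0$, with waiting before and after. The total mass is $\vartheta\,\mathbb E(T-t(\gamma))_+\ge1$.

Since $V^{p-1}=1/(\vartheta\hat F)$, integrating first over $t_0$ and then using (9) bounds the left side of (5) by
$$
\vartheta\int_0^T\!\!\int_Wf\,V^{p-1}|F|\,dx\,dt\le\int_0^T\!\!\int_Wf\,dx\,dt .
$$
Normalizing the mass to one gives a plan of load at most one. The minimum of $T$ over $\vartheta$ is $c_p\hat I$, which tends to $c_pI$ as $\varepsilon\to0$.

*Realization by robots.* Apply a map $\Psi_s$ as in Appendix A that simultaneously pushes $\overline W$, $\overline{\mathcal A}$, and $\overline{\mathcal B}$ into their interiors. This is possible because their boundaries are disjoint. Then translate each path by an independent, sufficiently small random vector with a smooth density. This does not increase the load bound.

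After slowing down by $1+O(s)$, we have a plan of load at most one between smooth densities compactly supported in $\mathcal A$ and $\mathcal B$. Its duration is arbitrarily close to $c_pI$. Proposition 2 with zero velocity supplies well-spaced configurations in the depots converging to these densities. Theorem 1(a) completes the proof. ∎

### H. Proof of Proposition 3

By Lemma 1, it suffices to consider plans confined to compact subsets of $W$. For such a plan of load at most one,
$$
\mathbb E\!\int f(t,\Phi(\gamma))\,|\Phi'(\gamma)|^2|\dot\gamma|^2dt\le\int\!\!\int_Wf(t,\Phi(x))\,|\Phi'(x)|^2dx\,dt=\int\!\!\int_{W'}f .
$$
So its image under $\Phi$ also has load at most one. The same argument applies to $\Phi^{-1}$. ∎

### I. Proof of Proposition 4

(a) The lower bounds hold for all safe motions. The sets $M_{\rm TC}$ and $M_{\rm FS}$ lie in $M_{\rm IC}$, so our constructions remain safe with either of them.

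(b) The set $M_{\rm BC}$ always contains the segment $[x,2y-x]$. It therefore satisfies (S1) with $2\beta$ in place of $\beta$, which multiplies $T_*$ by $2^{1/p}$. Conversely, take our construction for $2\beta$ and halve $y-x$ during every hop. Under (2) with $\beta$, the trajectories are unchanged, and the bounded cones equal the original ice-cream cones. During turns and waiting, the two predictions already agree.

(c) The $i$th ball has radius at least $\ell|\dot x_i|^p$. Disjointness gives $\pi\ell^2\sum_i|\dot x_i|^{2p}\le|W|$. By Hölder's inequality, the mean speed is at most $(|W|/(\pi n\ell^2))^{1/(2p)}$. Integrate in time and use $n\ell^2=\Lambda^2/(4\rho^2n)$.

(d) In physical units, let $d_i$ be the distance from $y_i$ to the nearest other governor. Since $y_i\in M_i$, we have $|\dot y_i|\le\kappa_gd_i$. The open disks of radius $d_i/2$ about the $y_i$ are disjoint and lie in a disk of radius $\frac32\Lambda\operatorname{diam}W$. Hence $\sum_id_i^2\le9\Lambda^2(\operatorname{diam}W)^2$, and the mean governor speed is at most $3\kappa_g\Lambda\operatorname{diam}W/\sqrt n$. The governors have mean displacement $\Lambda\bar d$, which gives the bound. ∎
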